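# Which Stream Orders Identify the Best Test-Time Adaptation?

Claude

*Autonomous unpublished manuscript*

## Abstract

A test-time adaptation (TTA) method can help on one ordering of a test set and hurt on another, with no labels to show which case holds. We determine which rules on the order of the classes make the best method identifiable. In our model, the labels are an arbitrary sequence obeying the rule, and the inputs are independent given the labels. The target class distributions are fixed and unknown. They are restricted only through the frozen source model, whose confusion matrix must be invertible and favor the correct class, both with margin $\gamma$. The candidates are arbitrary stateful algorithms with bounded lookahead, which the selector may rerun on modified inputs.

We prove that vanishing regret is possible for every finite menu **if and only if** the ordered predictions of the source model determine its own confusion matrix on the classes that occur. In that case every candidate's error can be estimated, and an online selector matches the best candidate without any feedback. For streams whose label runs have length at least $L$, with unknown boundaries, the condition holds exactly when $L\ge3$. The minimax regret for $M$ candidates and $n$ inputs is then of order $\min\{1,\gamma^{-1}\sqrt{\log M/n}+\gamma^{-3}/\sqrt n\}$, for small $\gamma$ and with $L$, the lookahead and the number of classes fixed.

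## 1 Introduction

TTA methods update a classifier on the unlabeled stream that it is classifying. Their benefit depends on the order of that stream, and long runs of one class are a well-known cause of failure (Gong et al., 2022). A user with several methods must therefore choose among them, and must do so without labels.

Jhawar and Wang (2026) posed this choice as an identifiability problem. They showed that a selector must err when two deployments produce the same evidence and have different best actions. They also found that order-aware summaries can recover the best action on benchmarks. Their positive criterion says that all deployments compatible with the evidence must share a best action. It leaves open which deployment families have this property and how a selector could use it. We study that question:

> *Under which rules on the order of the classes can the best TTA method be found without labels and without a model of the shift?*

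There are two obstacles. First, the label sequence need not be Markov, stationary or even random. Second, the candidates learn from the stream used to evaluate them. A method can make its predictions look consistent over time, and it can treat inputs that it has already seen differently from new ones.

We assume conditionally independent inputs, one target domain, a weakly informative source model, and the ability to rerun the candidates. Under these assumptions we prove the following.

- **A characterization for all ordering rules.** Selection is possible for every finite menu exactly when the source model's confusion matrix is identifiable from its ordered predictions (Theorem 1).
- **Online selection without feedback.** Under the same condition, a selector that uses only past inputs does asymptotically as well as the best stateful candidate. The main tool replaces each candidate by a sequence of frozen rules with nearly the same total accuracy (Lemma 1).
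- **A sharp threshold and rate.** Runs of length three suffice, and runs of length two do not. We give finite-sample bounds that tolerate short runs and rare classes. For small margins, we determine the minimax rate jointly in stream length, menu size and margin (Theorems 2 and 3).
- **A limit on passive evidence.** For every minimum run length, the ordered predictions of all candidates can be insufficient (Proposition 1).

## 2 Problem Setup

**Actions.** There are $K\ge2$ classes, a measurable input space $\mathcal X$, and a frozen source classifier $f_0:\mathcal X\to[K]$. An action $a$ with lookahead $B$ predicts
$$a_t=a_t(X_1,\dots,X_{\min(t+B,n)})\in[K]$$
at time $t$, where the maps $a_t$ are arbitrary measurable functions. This covers gradient updates, memory banks, and normalization over batches of size at most $B+1$. Randomized methods are covered by fixing their seeds. The action KEEP predicts $f_0(X_t)$. A menu $\mathcal A$ is a list of $M\ge2$ actions, with repeats allowed.

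**A "world".** A world $\theta$ consists of a deterministic label sequence $y_1,\dots,y_n$ and distributions $P_1,\dots,P_K$ on $\mathcal X$. The inputs $X_t\sim P_{y_t}$ are independent. We write $Z_t=f_0(X_t)$ and identify class $z$ with the basis vector $e_z$ when convenient. The confusion matrix $C$ has entries $C_{zy}=P_y(f_0=z)$ and columns $c_y$.

Fix a known $\gamma\in(0,1)$. Every world must have $C$ in the compact set $\mathcal C_\gamma$ of column-stochastic matrices satisfying
$$C_{yy}\ge C_{zy}+\gamma\quad(z\ne y),\qquad \|Cv\|_1\ge\gamma\|v\|_1\quad(v\in\mathbb R^K).\tag{1}$$
The first condition gives the classes their names. Both hold if $f_0$ has accuracy at least $(1+\gamma)/2$ on each class, because $\|Cv\|_1\ge\sum_y(2C_{yy}-1)|v_y|$. Nothing else relates the target distributions to the source domain.

**Protocols.** A protocol is a nonempty, closed, shift-invariant set $\Sigma\subseteq[K]^{\mathbb Z}$. Equivalently, it is specified by a list of forbidden finite label patterns. A world obeys $\Sigma$ if $y_{1:n}$ is a *word of $\Sigma$*, meaning a consecutive block of one of its elements. Our main example is $\Sigma_L$, in which every maximal run of equal labels has length at least $L$.

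**What the selector is allowed to see.** The selector knows $\Sigma$ and sees the inputs in order. It may *replay* an action, that is, evaluate $a_t$ with $X_t$ replaced by another input. It never sees a label. A *one-shot* selector chooses one action after seeing $X_{1:n}$. An *online* selector decides from $X_{1:t-1}$ whose prediction to use at time $t$, while all actions run in the background.

**Regret.** As in TTA benchmarks, an action is scored by its error on the stream,
$$R(a)=\frac1n\sum_{t=1}^n\mathbf 1[a_t\ne y_t].$$
The regret of a selector is the expectation of its error minus $\min_aR(a)$. Let $\operatorname{Reg}^*_n(\Sigma,M,B)$ be the minimax one-shot regret over worlds obeying $\Sigma$, maximized over $\mathcal X$, $f_0$ and menus of $M$ actions with lookahead $B$.

**Definition 1 (Selectable protocol).** $\Sigma$ is *selectable* if $\operatorname{Reg}^*_n(\Sigma,M,B)\to0$ for all $M$ and $B$.

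For a stationary law $\nu$ of a label process $(Y_t)$, let $C\nu$ be the law obtained by passing each label independently through $C$.

**Definition 2 (Rigid protocol).** $\Sigma$ is *rigid* if, for all stationary laws $\nu,\nu'$ on $\Sigma$ and all $C,C'\in\mathcal C_\gamma$,
$$C\nu=C'\nu'\quad\Longrightarrow\quad c_y=c'_y\ \text{ whenever }\nu(Y_0=y)>0.$$

Rigidity concerns only sequences over $K$ symbols. It does not involve the input space or any adaptation method.

## 3 When Does Stream Order Identify the Best Action?

### 3.1 One condition on the source model decides every menu

**Theorem 1 (Characterization).** *A protocol is selectable if and only if it is rigid. More precisely:*

*(a) Let $\Sigma$ be rigid, let $B$ be fixed, and let $\log M=o(n)$. There are label-free estimates $\widehat R(a)$ with*
$$\mathbb E\max_a|\widehat R(a)-R(a)|\to0,$$
*and there is an online selector with regret at most $o(1)$. Both hold uniformly over input spaces, source models, menus and worlds obeying $\Sigma$.*

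*(b) If $\Sigma$ is not rigid, there are an input space, a source model, two actions with finite lookahead, and $\Delta>0$ such that every one-shot selector has worst-case regret at least $\Delta-o(1)$.*

Part (a) gives selectability because minimizing $\widehat R$ has regret at most $2\,\mathbb E\max_a|\widehat R(a)-R(a)|$.

**Simple meaning.** If the order reveals how the frozen model confuses the classes, it also reveals the error of every adaptive method. If it does not, some pair of methods cannot be ranked. Jhawar and Wang distinguish identifying the best action from identifying all risks. Once the requirement covers every menu, the two are equivalent. With KEEP on the menu, the online selector is also asymptotically no worse than the source model.

Rigidity does not require labels to persist.

**Corollary 1 (Class quotas).** *Fix integers $n_y\ge0$, not all zero. Suppose the stream is a concatenation of batches, each containing exactly $n_y$ inputs of class $y$ in arbitrary order. This protocol is rigid, even if the batch boundaries are unknown.*

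The proofs are in Appendices A.3–A.5.

### 3.2 Why a stateful action can be evaluated

Suppose first that $C$ is known. Then $C^{-1}Z_t$ is an unbiased estimate of $e_{y_t}$. Comparing it with $a_t$ does not estimate accuracy, because both depend on $X_t$. Testing the action's current state on old inputs also fails, because the action has trained on them. A valid test needs fresh inputs of class $y_t$, and that class may next appear after a long and unknown delay.

We therefore construct a *shadow* of each action: a frozen rule, chosen before each short window of the stream. Replays measure, separately at every point $x$ and for every class, how far the earlier shadows have drifted from the action. The next shadow is chosen to reduce that drift. Because the construction works at each $x$, it needs no knowledge of the $P_y$ and pays nothing for the size of $\mathcal X$. Lemma 1 in Appendix A.2 makes this precise.

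### 3.3 Three equal labels in a row are enough

Call a time $t\in[3,n-2]$ *bad* if it lies in no run of at least three equal labels. The symbol $\lesssim$ hides an absolute constant.

**Theorem 2 (Finite-sample selection).** *Consider any world with at most $\eta n$ bad times. Put $q=\max(B,2)+3$ and $\delta=K^{3/2}\sqrt{q/n}+\eta$, and suppose $\delta\le1$.*

*(a) There are label-free estimates with*
$$\mathbb E\max_a|\widehat R(a)-R(a)|\lesssim\frac K\gamma\sqrt{\frac{q\log M}{n}}+\frac{\delta}{\gamma^3}.$$

*(b) There is an online selector whose regret is*
$$\lesssim\frac K\gamma\sqrt{\frac{q\log M}{n}}+\frac{K\delta\log(e/\delta)}{\gamma^3}.$$

*Neither procedure needs to know $\eta$.*

**Simple meaning.** The class may change every few steps, too quickly for the changes to be located. Some classes may be rare, absent, or first seen late. With no bad times and fixed $K,B,\gamma$, one-shot selection still achieves the rate $\sqrt{\log M/n}$ familiar from labeled validation. The online selector loses at most one logarithmic factor. The proof is in Appendix A.6.

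### 3.4 Two are not enough, and the rate is optimal

**Theorem 3 (Threshold and minimax rate).**

*(a) For every $K\ge2$ and $\gamma\in(0,1)$, the protocol $\Sigma_L$ is selectable if and only if $L\ge3$.*

*(b) Let $L\le2$ and $\gamma\le1/8$. For a menu consisting of KEEP and one constant classifier, every label-free prediction rule has worst-case regret at least $1/10$, for every $n$. This includes online selectors and rules that predict outside the menu.*

*(c) Fix $K$, $B$ and $L\ge3$. There are $\gamma_0,n_0>0$ such that, for all $\gamma\le\gamma_0$, $n\ge n_0$ and $M\ge2$,*
$$\operatorname{Reg}^*_n(\Sigma_L,M,B)\asymp\min\Big\{1,\ \frac{\sqrt{\log M}}{\gamma\sqrt n}+\frac1{\gamma^3\sqrt n}\Big\}.$$
*The constants depend only on $K,B,L$. The lower bound uses menus that contain KEEP and have no lookahead.*

**Simple meaning.** The first term is the cost of comparing $M$ methods using source predictions as noisy labels. The second is the cost of learning that noise from the order of the stream. The costs add, so the second does not grow with the menu. The proof is in Appendix A.7.

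### 3.5 Watching the actions cannot replace replaying them

**Proposition 1 (Two limits).**

*(a) Let $L\ge1$ and $\gamma\le1/2$. There is a menu of two actions, one of them KEEP, such that any one-shot selector that sees only their ordered predictions has worst-case regret at least $\frac1{12(L+1)}-o(1)$ over $\Sigma_L$.*

*(b) Let $0<\eta\le\min\{1,2(1-\gamma)\}$. There is a menu of two actions such that every one-shot selector has worst-case regret at least $\eta/8-o(1)$ over worlds with at most $\eta n$ bad times.*

**Simple meaning.** Running all candidates and recording their predictions can leave an error floor that replays remove. The linear dependence on $\eta$ in Theorem 2(a) is also necessary. The proof is in Appendix A.8.

## 4 Related Work and Positioning

**TTA selection.** The identifiability question and the two-world form of our impossibility arguments follow Jhawar and Wang (2026). Our selectors see more than their pre-action summaries, and Proposition 1 shows that hard predictions alone are insufficient. Ariq et al. (2026) certify adaptation when the change in the labeling mechanism is bounded by assumption or audit. Ayyar et al. (2026) use label persistence to improve predictions, and observe that an adapter's own state can imitate persistence. Lemma 1 addresses that difficulty for arbitrary adapters.

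**Three views and grouped samples.** Identification from three conditionally independent views is classical (Kruskal, 1977; Allman et al., 2009), and our use of a third-moment tensor comes from that literature. Steinhardt and Liang (2016) use three given views of i.i.d. data to estimate risk without labels. Vandermeulen and Scott (2019) treat groups known to share a label, and Gassiat et al. (2016) treat Markov labels. Here the grouping is hidden, the labels are adversarial, and the predictors depend on the stream.

**Sequences with a minimum run length.** Kozdoba and Mannor (2016) study this data model on finite alphabets. Their bound on second moments has a term of order $\sqrt{\log(KL)/L}$ that does not vanish with $n$. Under (1), Lemma 3 recovers the confusion columns themselves at rate $n^{-1/2}$, weighted by class frequency, for $L=3$. The cancellation of run boundaries is the idea behind the variance estimators of Müller and Stadtmüller (1999) and Hao et al. (2021). Identities (4) and (5) are local forms of that cancellation, and we use them only as tools.

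**Universal filtering.** Weissman et al. (2005, 2007) compete with families of denoisers and filters on individual sequences, using unbiased loss estimates and symbol substitution. They assume a known channel on a finite alphabet. Our replays are inspired by their substitution step. Gemelos et al. (2006) show that channel uncertainty can prevent optimal denoising. Frey et al. (2026) characterize when it does not, for countable families of i.i.d. models. To our knowledge, Theorem 1 is the first such characterization for constrained individual sequences, nonparametric channels and stateful competitors.

**Proof tools.** The shadow construction applies Blackwell's (1956) approachability idea, in the style of defensive forecasting (Vovk et al., 2005), at every input separately. Lemma 2 uses minimum-distance estimation for stationary laws, as in Ryabko (2019).

## 5 Discussion and Limitations

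Class runs are usually treated as a hazard for TTA. Under our assumptions they also supply enough information to measure the harm and avoid it. The same holds for class quotas, and rigidity describes all ordering rules with this property.

The assumptions matter. Conditional independence excludes near-duplicate video frames, and only approximates sampling from a finite benchmark without replacement. The class distributions do not drift. Condition (1) fails if the source model usually gives some class the wrong name. For a protocol that is not rigid, Theorem 1(b) provides one hard menu, and other menus may still be easy.

The procedures use $O(Mn^2)$ replays and a minimum-distance fit that we do not show to be efficient. We have not optimized the dependence on $K$, $B$ or $L$, and we do not know whether the extra online logarithm is necessary. We report no experiments.

## A Appendix

### A.1 Three standard facts

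**(F1) Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Let $G_1,\dots,G_m\in[-D,D]^J$. Define probability vectors by $\rho_{ij}\propto\exp(\lambda\sum_{k<i}G_{kj})$, with $\lambda=D^{-1}\sqrt{2\log J/m}$. Then
$$\max_j\sum_iG_{ij}\le\sum_i\langle\rho_i,G_i\rangle+D\sqrt{2m\log J}.$$

**(F2) Maximal inequality.** If these vectors are adapted to a filtration $(\mathcal F_i)$, Hoeffding's lemma gives
$$\mathbb E\max_j\sum_i\big(G_{ij}-\mathbb E[G_{ij}\mid\mathcal F_{i-1}]\big)\le D\sqrt{2m\log J}.$$
The same holds for $-G$.

**(F3) Two worlds.** Suppose two priors on worlds give the evidence the same law. Suppose the error difference of two actions converges in probability to $\Delta_1>0$ under one prior and to $-\Delta_2<0$ under the other. Then every one-shot selector between them has worst-case regret at least $\Delta_1\Delta_2/(\Delta_1+\Delta_2)-o(1)$. Indeed, it picks the first action with the same probability $p$ under both priors, so its average regrets are $p\Delta_1+o(1)$ and $(1-p)\Delta_2+o(1)$.

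### A.2 The shadow lemma

**Idea.** At each pair (class, input), exponential weights tracks the ways in which the shadows could differ from the actions. We choose the next shadow so that the weighted discrepancy is nonpositive, whatever the actions do.

Fix a world and deterministic disjoint intervals $I_1<\dots<I_m$ in $[n]$, called rounds. Fix nonempty sets $T_i\subseteq I_i$ of scored times, with $t+B\in I_i$ for all $t\in T_i$. Write $\operatorname{avg}$ for the average over $t\in T_i$. Let $\mathcal F_i$ be generated by all inputs outside $I_{i+1}\cup\dots\cup I_m$, and put $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{i-1}]$. The inputs in $I_i$ are independent of $\mathcal F_{i-1}$.

Let $W_i$ be an $\mathcal F_{i-1}$-measurable inverse of a matrix in $\mathcal C_\gamma$. Define $r_i\in[0,1]^M$ and $\beta_i\le2/\gamma$ by
$$r_i^a=\operatorname{avg}\mathbf 1[a_t=y_t],\qquad \beta_i=\operatorname{avg}\|W_ic_{y_t}-e_{y_t}\|_1.$$

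A *shadow* is a family $h$ of measurable functions $h_y:\mathcal X\to\{0,1\}^M$, one for each class. Its accuracy vector in round $i$ is
$$s_i(h)=\operatorname{avg}\int h_{y_t}\,dP_{y_t}.$$
A *scorer with bias $\alpha_i$* computes a vector $V_i(h)$ from $h$, $W_i$ and the inputs in $I_i$. For every $\mathcal F_{i-1}$-measurable shadow, it must satisfy
$$\|V_i(h)\|_\infty\le3/\gamma,\qquad\|\mathbb E_iV_i(h)-s_i(h)\|_\infty\le\alpha_i.$$

**Lemma 1 (Shadow lemma).** *Given such matrices and scorers, put*
$$\sigma=\sqrt{2m\log(2M)},\qquad \mathcal E=\frac{8K\sigma}\gamma+\sum_i\mathbb E(4\beta_i+2\alpha_i).$$
*Without labels one can compute:*

*(a) vectors $V_i$ with $\mathbb E\|\sum_i(r_i-V_i)\|_\infty\le\mathcal E$;*

*(b) probability vectors $p_i$ on the menu with $\mathbb E\max_a\sum_i\langle e_a-p_i,r_i\rangle\le2\mathcal E$, where $p_i$ uses only $W_1,\dots,W_{i-1}$ and inputs up to the end of $I_{i-1}$.*

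*Proof.* Consider $J\le2M$ test vectors $\phi_{ij}\in\mathbb R^M$ in each round, each $\mathcal F_{i-1}$-measurable with $\|\phi_{ij}\|_1\le2$. We construct shadows $h_i$ such that $V_i=V_i(h_i)$ satisfies
$$\mathbb E\max_j\sum_i\langle\phi_{ij},r_i-V_i\rangle\le\mathcal E.\tag{2}$$

**Step 1: define the shadows.** For a scored time $t$, define the replay vector by
$$g^a_{t,y}(x)=\mathbf 1[a_t(X_{1:t-1},x,X_{t+1:t+B})=y].$$
Fix $(y,x)$ and suppress it where possible. Recursively, let $\rho_i$ be the weights of (F1), with $D=2/\gamma$, for the earlier gains $G_1,\dots,G_{i-1}$. Set
$$h^a_{i,y}(x)=\mathbf 1\Big[\sum_j\rho_{ij}\phi^a_{ij}>0\Big],$$
$$d_{tj}=\langle\phi_{ij},g_{t,y}(x)-h_{i,y}(x)\rangle,\qquad G_{ij}=\operatorname{avg}\,(W_iZ_t)_y\,d_{tj}.$$
The shadow $h_i$ is $\mathcal F_{i-1}$-measurable, and everything is jointly measurable in $x$ and the data. We have $|d_{tj}|\le2$ and $|G_{ij}|\le2/\gamma$. A coordinate of $h_{i,y}(x)$ is $1$ where $\sum_j\rho_{ij}\phi_{ij}$ is positive and $0$ elsewhere. Therefore
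$$\sum_j\rho_{ij}d_{tj}\le0.\tag{3}$$

**Step 2: bound the discrepancy at one point.** Put
$$A_{ij}=\operatorname{avg}\mathbf 1[y_t=y]\,\mathbb E_id_{tj},\qquad \beta_{iy}=\operatorname{avg}|(W_ic_{y_t}-e_{y_t})_y|.$$
Given $\mathcal F_{i-1}$, the vector $W_iZ_t$ depends only on $X_t$, while $d_{tj}$ depends only on the other inputs in $I_i$. They are conditionally independent, so $|\mathbb E_iG_{ij}-A_{ij}|\le2\beta_{iy}$.

By (3), $\langle\rho_i,A_i\rangle\le0$, and hence $\mathbb E\langle\rho_i,G_i\rangle\le2\,\mathbb E\beta_{iy}$. Applying (F2) and then (F1) gives
$$\mathbb E\max_j\sum_iA_{ij}\le\mathbb E\max_j\sum_iG_{ij}+\frac{2\sigma}\gamma+2\sum_i\mathbb E\beta_{iy}\le\frac{4\sigma}\gamma+4\sum_i\mathbb E\beta_{iy}.$$

**Step 3: integrate over the point.** We have $\mathbf 1[a_t=y_t]=g^a_{t,y_t}(X_t)$, and $X_t$ is conditionally independent of the function $g_{t,y_t}$. By Fubini's theorem,
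$$\sum_y\int A_{ij}(y,x)\,P_y(dx)=\langle\phi_{ij},\mathbb E_ir_i-s_i(h_i)\rangle.$$
Moving the maximum inside the sum and integral, and using $\sum_y\beta_{iy}=\beta_i$, we obtain
$$\mathbb E\max_j\sum_i\langle\phi_{ij},\mathbb E_ir_i-s_i(h_i)\rangle\le\frac{4K\sigma}\gamma+4\sum_i\mathbb E\beta_i.$$
Replacing $s_i(h_i)$ by $\mathbb E_iV_i$ costs at most $2\sum_i\mathbb E\alpha_i$. Since $|\langle\phi_{ij},r_i-V_i\rangle|\le8/\gamma$, removing the conditional expectations costs at most $8\sigma/\gamma$ by (F2). As $4K+8\le8K$, this proves (2).

**Step 4: choose the tests.** For (a), use the tests $\pm e_a$. For (b), let $p_i$ be the weights of (F1) for the gains $V_1,\dots,V_{i-1}$, and use the tests $e_a-p_i$. These are available before $h_i$ is constructed. By (F1), $\max_a\sum_i\langle e_a-p_i,V_i\rangle\le3\sigma/\gamma\le\mathcal E$. Adding (2) proves (b). $\square$

### A.3 Proof of Theorem 1(a)

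**Idea.** Rigidity also identifies the class distributions of any finite feature, including the outputs of a shadow. Compactness turns this into a scorer, and Lemma 1 then applies.

Let $\mathcal Q$ be the compact set of channels $Q=(Q_y)$ from $[K]$ to $[K]\times\{0,1\}^K$ whose first marginal lies in $\mathcal C_\gamma$.

**Lemma 2.** *Let $\Sigma$ be rigid. Pass a word of $\Sigma$, with length $\ell$ and class frequencies $\pi$, through any $Q\in\mathcal Q$. From the outputs one can compute a probability vector $\widehat\pi$ and $\widehat Q\in\mathcal Q$ with*
$$\mathbb E\Big[\|\widehat\pi-\pi\|_1+\sum_y\pi_y\|\widehat Q_y-Q_y\|_1\Big]\le\epsilon(\ell),$$
*where $\epsilon(\ell)\to0$ does not depend on the word or on $Q$.*

*Proof.* **Step 1: identification.** Suppose $Q\nu=Q'\nu'$ for stationary laws on $\Sigma$, and let $C,C'$ be the first marginals. Call $y$ *present* if $\nu(Y_0=y)>0$. Rigidity gives $c_y=c'_y$ for present $y$, so $C'\nu=C\nu=C'\nu'$. Inverting $C'$ in each coordinate gives $\nu=\nu'$.

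Fix an output symbol $o$ and put $u_y=Q_y(o)-Q'_y(o)$. Equality of the output laws gives
$$\mathbb E_\nu\Big[u_{Y_0}\prod_{t\in S}C_{z_tY_t}\Big]=0$$
for every finite $S\not\ni0$ and all $(z_t)$. Inverting $C$ shows that $u_{Y_0}$ is orthogonal to every function of finitely many other labels. By stationarity this holds at every time.

Choose a stochastic matrix $C^\circ$ with positive entries and diagonal above $(1+\gamma)/2$. For small $\lambda>0$, the matrix $C^\lambda=C^\circ+\lambda(e_1-e_2)u^\top$ also lies in $\mathcal C_\gamma$. Expand a finite product $\mathbb E_\nu\prod_tC^\lambda_{z_tY_t}$. Every term containing a factor $u_{Y_t}$ vanishes, so $C^\lambda\nu=C^\circ\nu$. Rigidity now forces $u_y=0$ for present $y$. Thus $Q_y=Q'_y$ for all present classes.

**Step 2: uniform estimation.** The empirical law of a word is the uniform law on the shifts of its periodic extension. Fix a metric for weak convergence. Among stationary laws on $\Sigma$ and channels in $\mathcal Q$, choose $(\widehat\nu,\widehat Q)$ so that $\widehat Q\widehat\nu$ is closest to the empirical law of the outputs. The minimum exists by compactness. Let $\widehat\pi$ be the one-symbol marginal of $\widehat\nu$.

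Suppose the expected error stays above a positive constant along some words and channels with $\ell\to\infty$. Pass to a subsequence on which the channels converge to $Q$ and the empirical label laws converge to $\nu$. The limit $\nu$ is stationary and supported on $\Sigma$.

Each fixed output pattern has a frequency with variance $O(1/\ell)$, whose mean tends to its probability under $Q\nu$. Hence the empirical output law tends to $Q\nu$ in probability, and so does $\widehat Q\widehat\nu$. By Step 1 and compactness, $\widehat\pi$ tends in probability to the marginal of $\nu$, and $\widehat Q_y\to Q_y$ in probability for present $y$. The error is bounded, so its mean tends to zero. This is a contradiction. $\square$

**Applying the shadow lemma.** Fix $\ell$. Cut the stream into $m=\lfloor n/(\ell+B)\rfloor$ consecutive rounds of length $\ell+B$, and score the first $\ell$ times of each. The unscored fraction is at most $B/\ell+(\ell+B)/n$.

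To score a shadow, apply Lemma 2 for each $a$ to the outputs $\big(Z_t,(h^a_y(X_t))_{y\in[K]}\big)$, $t\in T_i$. Put
$$V_i^a(h)=\sum_y\widehat\pi_y\,\widehat Q_y(\text{bit }y\text{ equals }1).$$
This is a scorer with bias $\epsilon(\ell)$.

Let $W_1$ be the identity. For $i>1$, apply Lemma 2 to all source predictions before $I_i$, with constant extra bits. Let $W_i$ be the inverse of the estimated confusion matrix, whose columns we call $\widehat c_y$. Let $N_y(i)$ count class $y$ before $I_i$. Since $W_ic_y-e_y=W_i(c_y-\widehat c_y)$,
$$N_y(i)\,\mathbb E\|W_ic_y-e_y\|_1\le n\xi_n,\qquad \xi_n=\max_{k\le n}\frac{k\,\epsilon(k)}{\gamma n}\to0.$$
For any $\tau>0$, at most $K(\tau n+\ell)$ scored times $t\in T_i$, over all rounds, have $N_{y_t}(i)<\tau n$. Therefore
$$\frac\ell n\sum_i\mathbb E\beta_i\le\frac{2K}\gamma\Big(\tau+\frac\ell n\Big)+\frac{\xi_n}\tau.$$
As $\tau$ is arbitrary, the left side tends to zero uniformly. Also $\ell\sigma/n\le\sqrt{2\ell\log(2M)/n}\to0$. Thus $\ell\mathcal E/n\le2\epsilon(\ell)+o(1)$.

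Set $\widehat R(a)=1-\frac\ell n\sum_iV_i^a$, using Lemma 1(a). The online selector draws an action from $p_i$ for round $i$, using Lemma 1(b). The estimation error and the online regret are both at most $4\epsilon(\ell)+B/\ell+o(1)$. Letting $\ell$ grow sufficiently slowly with $n$ completes the proof. $\square$

### A.4 Proof of Theorem 1(b)

**Idea.** Take two explanations of the same source predictions. Either some pair of sliding-window rules is ranked differently by them, or the protocol allows every label sequence.

**Step 1: make the explanations ergodic.** Suppose $C\nu=C'\nu'$, where $\nu(Y_0=y^*)>0$ and $c_{y^*}\ne c'_{y^*}$. An ergodic input to a memoryless channel gives a jointly ergodic input and output (Adler, 1961). The ergodic decompositions of $\nu$ and $\nu'$ therefore map to ergodic decompositions of the common output law, and these coincide by uniqueness.

So almost every ergodic component of $\nu$ has the same output law under $C$ as some ergodic law on $\Sigma$ has under $C'$. Choosing a component in which $y^*$ is present, we may assume that $\nu$ and $\nu'$ are ergodic. Let $\pi,\pi'$ be their class frequencies.

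Take $\mathcal X=[K]\times[0,1]$, with $f_0$ the first coordinate and the second coordinate independent and uniform. The two explanations define priors on worlds with the same input law.

For $\mathbf z=(z_{-k},\dots,z_k)$, let $p(\mathbf z)$ be its common output probability, and put
$$J_k(\mathbf z,y)=\mathbb P(Z_{-k:k}=\mathbf z,\ Y_0=y),\qquad \widetilde J_k(\mathbf z,y)=J_k(\mathbf z,y)-p(\mathbf z)/K.$$
Define the primed arrays likewise. Both centered arrays are nonzero, since (1) gives $\sum_{\mathbf z}\widetilde J_k(\mathbf z,z_0)=\sum_y\pi_yC_{yy}-1/K>0$.

**Step 2: the arrays point in different directions.** Suppose that for some $k$ the array $\widetilde J'_k$ is not a positive multiple of $\widetilde J_k$. Let
$$d=\widetilde J_k/\|\widetilde J_k\|_2-\widetilde J'_k/\|\widetilde J'_k\|_2.$$
Then $|d|\le2$ entrywise, $\sum_yd(\mathbf z,y)=0$, and $\langle d,J_k\rangle>0>\langle d,J'_k\rangle$.

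Define two actions that predict $y$ with probability $\frac1K\pm\frac1{2K}d(Z_{t-k:t+k},y)$, using the uniform coordinate of $X_t$. Near the ends of the stream, both predict class 1. By the ergodic theorem, their accuracy difference tends to $\langle d,J_k\rangle/K$ under one prior and to $\langle d,J'_k\rangle/K$ under the other. Fact (F3) applies.

**Step 3: the arrays are always proportional.** Otherwise $\widetilde J'_k=\lambda\widetilde J_k$ for all $k$, with $\lambda>0$. Marginalizing to $k=0$ shows that $\lambda$ does not depend on $k$. If $\lambda=1$, then $\pi_yc_y=\pi'_yc'_y$ for all $y$, which contradicts the choice of $y^*$. After exchanging the explanations if necessary, $\lambda<1$.

Write $J_k(\mathbf z,y)=C_{z_0y}H(y,\mathbf z_{\ne0})$, where $H$ is the joint law of $Y_0$ and the other outputs. Then
$$J'_k(\mathbf z,1)=\sum_y\omega_yJ_k(\mathbf z,y),\qquad \omega_y=\lambda\mathbf 1[y=1]+\frac{1-\lambda}K>0.$$
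View both sides as matrices with rows $z_0$ and columns $\mathbf z_{\ne0}$. The left side has rank at most one, by conditional independence. The right side is $C\operatorname{diag}(\omega)H$. Hence $H$ has rank one, and so does $p=CH$.

Thus $Z_0$ is independent of the other outputs for every $k$, and the output process is i.i.d. Inverting $C'$ shows that $\nu'$ is i.i.d. Its class probabilities $\lambda\pi_y+(1-\lambda)/K$ are all positive, so $\Sigma=[K]^{\mathbb Z}$.

**Step 4: the unrestricted protocol.** Take $\mathcal X=[K]$, let $f_0$ be the identity, and fix $0<\varepsilon\le(1-\gamma)/2$. Consider two priors:

- All labels are 1, $P_1=(1-\varepsilon)\delta_1+\varepsilon\delta_2$, and $P_y=\delta_y$ for $y>1$.
- Every $P_y=\delta_y$, and the labels are i.i.d., equal to 2 with probability $\varepsilon$ and to 1 otherwise.

The input laws agree. KEEP and the constant prediction 1 have limiting errors $(\varepsilon,0)$ under the first prior and $(0,\varepsilon)$ under the second. By (F3), the regret is at least $\varepsilon/2-o(1)$. $\square$

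### A.5 Proof of Corollary 1

**Idea.** The output law determines a polynomial whose linear factors are the confusion columns.

Let $N=\sum_yn_y$. In every allowed word of length $n$, class $y$ occurs $n\,n_y/N+O(N)$ times. So for $v\in(0,\infty)^K$ and any stationary law on the protocol,
$$\frac Nn\log\mathbb E\prod_{t=1}^n\langle v,Z_t\rangle\longrightarrow\log\prod_y\langle v,c_y\rangle^{n_y}.$$
Unique factorization determines the columns with $n_y>0$ up to scale and order. Their entries sum to one, which fixes the scale. By (1), the largest entry of each column identifies its class. $\square$

### A.6 Proof of Theorem 2

**Idea.** Signed sums of nearby pairs and triples cancel the unknown run boundaries. Triples estimate the confusion matrix, and pairs score the shadows.

We may assume $B\ge2$, so $q=B+3$. Split the times $3\le t\le n-B$ into $q$ residue classes modulo $q$. Fewer than $q\le\delta n$ times are omitted.

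Fix one residue class $t_1<\dots<t_m$, containing $b$ bad times. Use the disjoint rounds $I_i=[t_i-2,t_i+B]$ with $T_i=\{t_i\}$. Put
$$\Gamma=4\gamma^{-3}\big(5K^{3/2}\sqrt m+6b\big).$$

**Step 1: estimate the confusion matrix.**

**Lemma 3.** *Let $S$ be a fixed subset of this residue class, containing $N_y$ times of class $y$. From the rounds of $S$ one can compute $C'\in\mathcal C_\gamma$ whose inverse $W'$ satisfies*
$$\mathbb E\sum_yN_y\|W'c_y-e_y\|_1\le\Gamma.$$

*Proof.* Write $uvw$ for the average of $u\otimes v\otimes w$ over the six orders of its factors. Define
$$U_t=Z_{t-2}Z_{t-1}Z_t+Z_{t-1}Z_tZ_{t+1}+Z_tZ_{t+1}Z_{t+2}-Z_{t-2}Z_{t-1}Z_{t+1}-Z_{t-1}Z_{t+1}Z_{t+2}.$$
If $t$ is not bad, then
$$\mathbb EU_t=c_{y_t}^{\otimes3}.\tag{4}$$
To check this, use independence to replace each $Z_s$ by $c_{y_s}$. There are three cases.

- If $y_{t-2}=y_{t-1}=y_t$, terms two and three cancel terms four and five.
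- If $y_{t-1}=y_t=y_{t+1}$, terms one and three cancel them.
- If $y_t=y_{t+1}=y_{t+2}$, terms one and two cancel them.

In each case the remaining term is $c_{y_t}^{\otimes3}$.

Use entrywise norms for tensors. Let $\Lambda=\sum_yN_yc_y^{\otimes3}$ and $\widehat\Lambda=\sum_{t\in S}U_t$. The summands are independent, have $K^3$ entries, and satisfy $\|U_t\|_2\le\|U_t\|_1\le5$. Hence
$$\mathbb E\|\widehat\Lambda-\Lambda\|_1\le5K^{3/2}\sqrt m+6b.$$
Choose $N'\in[0,n]^K$ and $C'\in\mathcal C_\gamma$ so that $\Lambda'=\sum_yN'_y(c'_y)^{\otimes3}$ minimizes $\|\widehat\Lambda-\Lambda'\|_1$. Then $D=\Lambda-\Lambda'$ satisfies $\|D\|_1\le2\|\widehat\Lambda-\Lambda\|_1$.

Let $w_y$ and $w'_z$ be the rows of $W=C^{-1}$ and $W'$. For $y\ne z$, put $u=e_y-e_z$. By (1), $\langle u,c_y\rangle\ge\gamma$ and $\langle u,c'_z\rangle\le-\gamma$. So the vector
$$v_{yz}=\frac{u-\langle u,c'_z\rangle\mathbf 1}{\langle u,c_y-c'_z\rangle}$$
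satisfies $\langle v_{yz},c_y\rangle=1$, $\langle v_{yz},c'_z\rangle=0$ and $\|v_{yz}\|_\infty\le1/\gamma$.

Evaluate $D$ as a trilinear form at $(w_y,w'_z,v_{yz})$. The first argument keeps only term $y$ of $\Lambda$. The second keeps only term $z$ of $\Lambda'$, and the third removes that term. Thus
$$D(w_y,w'_z,v_{yz})=N_y(W'c_y)_z.$$
The entries of $W'c_y$ sum to one, so
$$\sum_yN_y\|W'c_y-e_y\|_1\le2\sum_{y\ne z}|D(w_y,w'_z,v_{yz})|\le\frac2\gamma\|(W\otimes W'\otimes\mathrm{Id})D\|_1\le\frac{2\|D\|_1}{\gamma^3}.$$
Taking expectations proves the lemma. $\square$

**Step 2: score a shadow.** Put $t=t_i$ and $F(x',x)=\sum_y(W_ie_{f_0(x')})_y\,h_y(x)$, so that $\|F(x',x)\|_\infty\le1/\gamma$. Define
$$V_i(h)=F(X_{t-1},X_t)+F(X_t,X_{t+1})-F(X_{t-1},X_{t+1}).$$
Let $P_-,P,P_+$ be the laws of $X_{t-1},X_t,X_{t+1}$. If $t$ is not bad, then $P_-=P$ or $P_+=P$, and so
$$P_-\otimes P+P\otimes P_+-P_-\otimes P_+=P\otimes P.\tag{5}$$
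In that case $\mathbb E_iV_i(h)=\sum_y(W_ic_{y_t})_y\int h_y\,dP_{y_t}$, and the bias is at most $\beta_i$. At a bad time it is at most $4/\gamma$. Since $8b/\gamma\le\Gamma$, Lemma 1 applies to these rounds, or any subset of them, with
$$\mathcal E\le\frac{8K}\gamma\sqrt{2m\log(2M)}+6\sum_i\mathbb E\beta_i+\Gamma.\tag{6}$$

**Step 3: the one-shot bound.** Split the residue class into $S$ and $S'$ by independent fair coins, and condition on the coins. Estimate $W'$ from $S$. Apply Lemma 1(a) to the rounds of $S'$ with every $W_i=W'$. This matrix is $\mathcal F_0$-measurable, because it uses only inputs outside those rounds.

Over the coins, $\mathbb E\sum_y|N_y(S)-N_y(S')|\le\sqrt{Km}$. Lemma 3 therefore gives
$$\mathbb E\sum_i\beta_i\le\Gamma+\frac2\gamma\sqrt{Km}\le2\Gamma.$$
Repeat with $S$ and $S'$ exchanged, and for every residue class. Let $1-\widehat R(a)$ be the sum of all the resulting $V_i^a$, divided by $n$. Summing over residue classes gives
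$$\sum\sqrt m\le\sqrt{qn},\qquad\sum\Gamma\le24\gamma^{-3}\delta n.\tag{7}$$
Together with (6), this proves (a).

**Step 4: the online bound.** Compute $W_i$ by Lemma 3 from $S=\{t_1,\dots,t_{i-1}\}$. If the label at $t_i$ has occurred $k$ times in $S$, then $\mathbb E\beta_i\le\min\{2/\gamma,\Gamma/k\}$. Use the first bound for $k<\delta m$ and the second otherwise. This gives
$$\sum_i\mathbb E\beta_i\le K\Big[\frac{2(\delta m+1)}\gamma+\Gamma\log\frac e\delta\Big].$$
At time $t_i$, draw an action from the vector $p_i$ of Lemma 1(b). This uses only inputs up to time $t_i-3$. The total regret is at most the sum of the regrets on the residue classes, plus the contribution of the omitted times. Now (6) and (7) prove (b). $\square$

### A.7 Proof of Theorem 3

**Idea.** Two mixtures of biased coins can agree in their first two moments and have different class frequencies. Pairs cannot distinguish them, and longer runs distinguish them only at order $\gamma^3$.

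Take $\mathcal X=[K]$ and let $f_0$ be the identity. Only two classes occur, written $+1$ and $-1$. The others have $P_y=\delta_y$. For $y=\pm1$, the input lies in $\{\pm1\}$ and has mean $u_y$. Condition (1) holds if $u_+\ge\gamma$ and $u_-\le-\gamma$.

Draw one label independently for each block of $L$ times, with probability $\pi$ of $+1$. The last block may be cut short. Put $\mu_k=\mathbb Eu_Y^k$. Relative to the uniform law, the inputs of a block have density
$$\mathbb E\prod_{i=1}^L(1+u_Yx_i)=\sum_{S\subseteq[L]}\mu_{|S|}\prod_{i\in S}x_i.\tag{8}$$
We will use the family
$$u_+=s\tau,\qquad u_-=-s/\tau,\qquad\pi=\frac1{1+\tau^2}.\tag{9}$$
For every $\tau$, it has $\mu_1=0$ and $\mu_2=s^2$.

**Step 1: the threshold.** For $L\ge3$ there are no bad times, so Theorem 2 gives selectability. For $L=2$, choose $\gamma<s<1$ and two values of $\tau$ close to one. Give the blocks a uniformly random phase to make the process stationary. By (8), the two output laws agree, although the confusion matrices differ. Hence neither $\Sigma_2$ nor the larger protocol $\Sigma_1$ is rigid. Theorem 1 proves (a).

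**Step 2: a constant floor for pairs.** Use blocks of length two and $s=2\gamma$, and draw $\tau$ uniformly from $\{1/2,2\}$. Averaged over $\tau$, the label and inputs of one block have law
$$\tfrac18\big[1+4\gamma^2x_1x_2+\tfrac85\gamma\,y(x_1+x_2)\big].$$
The inputs of the other blocks are independent of this triple, because their law does not depend on $\tau$. Maximizing over $y$ for each $(x_1,x_2)$ shows that any prediction rule has average accuracy at most $\frac12+\frac45\gamma$.

When $\tau=1/2$, the constant prediction $+1$ has expected accuracy $\frac45$. When $\tau=2$, KEEP has expected accuracy $\frac12+\frac45\gamma$. The average regret is therefore at least $\frac3{20}-\frac25\gamma\ge\frac1{10}$. This proves (b).

**Step 3: two families that are hard to test.** The upper bound in (c) follows from Theorem 2(a). For the lower bound, assume $\gamma\le1/(8L)$ and $\varepsilon\le1/16$. When $|u_\pm|\le4\gamma$, the density (8) is at least $1/2$. Two such block laws then satisfy
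$$\mathrm{KL}\le\chi^2\le2\sum_k\binom Lk(\mu_k-\mu'_k)^2.$$
Define the *gap* as the expected accuracy of the constant prediction $+1$ minus that of KEEP. Below, $\kappa$ depends only on $L$.

*Family 1.* Take $u_\pm=\pm\gamma$ and $\pi=(1+\gamma)/2\pm\varepsilon$. The gaps are $\pm\varepsilon$. Since $|\mu_k-\mu'_k|\le4\varepsilon\gamma^k$ for $k\ge1$, the divergence per block is at most $\kappa\varepsilon^2\gamma^2$.

*Family 2.* Use (9) with $s=2\gamma$. The gap is
$$\frac{1-\tau^2-4\gamma\tau}{2(1+\tau^2)}=(\tau_0-\tau)\,\frac{\tau+1/\tau_0}{2(1+\tau^2)},\qquad\tau_0=\sqrt{1+4\gamma^2}-2\gamma\in[\tfrac34,1].$$
Take $\tau=\tau_0\mp4\varepsilon\in[\frac12,\frac54]$. The last fraction is at least $1/4$ on this interval, so one gap is at least $\varepsilon$ and the other is at most $-\varepsilon$. The first two moments agree, and $\mu_k$ is $(2\gamma)^k$ times a smooth function of $\tau$. The divergence per block is thus at most $\kappa\varepsilon^2\gamma^6$.

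**Step 4: regret on one segment.** Let $\zeta=\gamma$ for Family 1 and $\zeta=\gamma^3$ for Family 2. For a segment of $N$ blocks, set
$$\varepsilon=\min\Big\{\frac1{16},\ \frac1{2\zeta\sqrt{\kappa N}}\Big\}.$$
By Pinsker's inequality, the two laws of up to $N+1$ blocks are within total variation $1/2$. If $N\ge N_0=2^{14}$ and $\gamma\le1/(16\sqrt\kappa)$, then $\varepsilon\sqrt N\ge8$.

Let $G$ be the realized gap on the segment. It is an average of $N$ independent variables in $[-1,1]$, so $\mathbb E|G-\mathbb EG|\le N^{-1/2}$. Let $\psi\in\{0,1\}$ indicate that the selector chooses the constant prediction there. Its regret per input is $\max(G,0)-\psi G$, which is at least both $(1-\psi)G$ and $-\psi G$. Averaging over the two laws gives at least
$$\frac\varepsilon2\big[\mathbb P_+(\psi=0)+\mathbb P_-(\psi=1)\big]-N^{-1/2}\ge\frac\varepsilon4-\frac\varepsilon8=\frac\varepsilon8.\tag{10}$$

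**Step 5: assemble the menus.** Let $n\ge LN_0$. For Family 2, use one segment with $N=\lfloor n/L\rfloor$ blocks. The menu consists of KEEP and the action that predicts $+1$ on the segment and follows KEEP afterwards. By (10), the regret is at least a constant times $\min\{1,\gamma^{-3}n^{-1/2}\}$.

For Family 1, use $d$ segments of $N$ blocks each, where
$$d=\min\{\lfloor\log_2M\rfloor,\lfloor n/(LN_0)\rfloor\},\qquad N=\lfloor n/(Ld)\rfloor\ge N_0.$$
They cover at least half of the stream. Choose the sign of the gap independently on each segment, and give all remaining times the label $+1$. The class distributions are the same throughout.

The menu has the $2^d$ actions that choose between KEEP and $+1$ on each segment and follow KEEP afterwards. Regret adds over segments. The other segments are independent of a given one, so (10) applies to each. Either $N\le2N_0$ or $d=\lfloor\log_2M\rfloor$. In both cases $\varepsilon$ is at least a constant times $\min\{1,\gamma^{-1}\sqrt{\log M/n}\}$. Taking the larger of the two lower bounds proves (c). $\square$

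### A.8 Proof of Proposition 1

**Idea.** At the boundary between two runs, the neighbors need not say anything about the label. A better prediction and a noisy copy of the source prediction can then look the same.

For (a), let $X=(Z,H)\in\{\pm1\}^2$ for the two classes that occur, and let $f_0(X)=Z$. Give each absent class its own correctly classified point. Let $Z$ equal the label with probability $3/4$. The label sequence is
$$(+1)^L,\ \xi_1,\ (-1)^L,\ \xi_2,\ (+1)^L,\ \xi_3,\dots$$
with independent uniform signs $\xi_j$. It obeys $\Sigma_L$. The second action predicts $H$ at the positions of the $\xi_j$ and follows KEEP elsewhere.

Under the first prior, $H$ equals the label. Under the second, $H$ is $Z$ flipped independently with probability $1/4$. At a position $\xi_j$, both priors give $(Z,H)$ uniform marginals and $\mathbb E[ZH]=1/2$. The ordered predictions therefore have the same law.

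At these positions KEEP has accuracy $3/4$, while the second action has accuracy $1$ or $5/8$. The limiting gaps are $\frac1{4(L+1)}$ and $-\frac1{8(L+1)}$, and (F3) gives the claim.

For (b), use Step 4 of Appendix A.4 with $\varepsilon=\eta/4$. The first prior has no bad times. Under the second, a bad time $t$ requires a label 2 in $[t,t+2]$. The fraction of bad times is therefore below $\eta$ with probability tending to one. Discarding the exceptional worlds changes the regret by $o(1)$, which leaves $\eta/8-o(1)$. $\square$
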